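# A SHORT PROOF OF THE SINGLE-DIRECTIONAL PROPERTY FOR METRICALLY REGULAR VARIATIONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, García and Hadjisavvas [5] proved that a quasimonotone map $T$ from a Banach space to its dual is locally single-directional when the solution map of $0\in f(x,y)+T(y)$ is metrically regular. They assume that $f$ is strictly differentiable at the reference point, with surjective derivative in $x$, and that either $f$ does not vanish there or $T$ has convex values nearby. We give a short proof of this theorem which does not pass through the Aubin property of $T$. In the nonvanishing case it uses only the continuity of $f$ near the reference point. In the convex-valued case the only outside result needed is Banach's open mapping theorem.

**Key words.** Quasimonotone map, Single-directional property, Inner semicontinuity, Metric regularity, Variational systems.

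**AMS subject classifications.** 47H04, 49J53, 90C31

## 1. Introduction

Continuity leaves little room for a monotone map to be multivalued. Kenderov [10] obtained single-valuedness from lower semicontinuity, and Dontchev and Hager [6] obtained local single-valuedness from the Aubin property. Mordukhovich [11] used the latter fact to rule out metric regularity of the solution map

$$R(x)=\{y\in Y:\ 0\in f(x,y)+T(y)\} \tag{1.1}$$

for large classes of systems with $T$ monotone.

For quasimonotone maps, the appropriate conclusion is that each value lies on a half-line issuing from the origin. This was found by Aussel, García and Hadjisavvas [5], and the subject was pursued in [2, 3, 4]. We are concerned with their theorem on the system (1.1), namely [5, Theorem 5.1], restated below as Theorem 4.1.

The proof in [5], the only one known to us, has three stages. Metric regularity of $R$ is first converted into the Aubin property of $R^{-1}$. That property is then transferred to $T$ by a theorem of Aragón Artacho and Mordukhovich [1], a quantitative result of Lyusternik–Graves type (see [7] for related work). Finally, two propositions on quasimonotone maps with the Aubin property give the conclusion.

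Our point is that the transfer is unnecessary. The Aubin property controls *all* elements of $T(y)$ near the reference value, whereas *one* nonzero element at which $T$ is inner semicontinuous already fixes the direction of $T(y)$. Every solution $(x,y)$ near the reference point supplies a point of inner semicontinuity, namely $-f(x,y)$, because $R$ is metrically regular and $f$ is continuous. This settles the case where $f$ does not vanish, with no use of derivatives. For convex values we need only add that $f(\cdot,y)$ is an open map near the reference point. This classical fact [8] involves neither $T$ nor $R$, and we include its short proof.

Section 2 fixes the terminology. In Section 3 we prove the pointwise lemma on which the argument rests, and recover from it the two propositions of [5] on the Aubin property. The theorem is proved in Section 4.

## 2. Definitions and notation

Throughout, $X$ and $Y$ are real Banach spaces, and the dual $Y^*$ carries its norm topology. We write $\mathbb R_+\{y^*\}=\{ty^*:t\ge0\}$ and $\mathbb R_{++}\{y^*\}=\{ty^*:t>0\}$. The distance from $x$ to a set $C$ is $d(x,C)$, with $d(x,\emptyset)=+\infty$.

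A map $T:Y\to2^{Y^*}$, with graph $\operatorname{Gr}T$, is called

- *quasimonotone* if, for all $(v,v^*),(y,y^*)\in\operatorname{Gr}T$,
$$\langle v^*,y-v\rangle>0\ \Longrightarrow\ \langle y^*,y-v\rangle\ge0;$$
- *pseudomonotone* if this implication holds with a strict inequality in its conclusion;
- *single-directional* at $y$ if $T(y)\subset\mathbb R_+\{y^*\}$ for some $y^*\in T(y)$, and *locally single-directional* at $\bar y$ if this holds at every $y$ near $\bar y$;
- *strictly single-directional* at $y$ if $T(y)\subset\mathbb R_{++}\{y^*\}$ for some nonzero $y^*\in T(y)$;
- *inner semicontinuous* at $(y,y^*)\in\operatorname{Gr}T$ if $d(y^*,T(v))\to0$ as $v\to y$.

The *Aubin property* of $T$ around $(\bar y,\bar y^*)\in\operatorname{Gr}T$ asks for $l>0$ and neighbourhoods $V$ of $\bar y$ and $W$ of $\bar y^*$ such that

$$d(y^*,T(v))\le l\|v-y\|,\qquad \forall\, y,v\in V,\ \forall\, y^*\in T(y)\cap W. \tag{2.1}$$

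*Metric regularity* of $R:X\to2^Y$ around $(\bar x,\bar y)\in\operatorname{Gr}R$ asks for $\mu>0$ and neighbourhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$d(x,R^{-1}(v))\le\mu\, d(v,R(x)),\qquad\forall\, x\in U,\ \forall\, v\in V, \tag{2.2}$$

where $R^{-1}(v)=\{x:v\in R(x)\}$. Both inequalities persist when the neighbourhoods are made smaller.

Finally, $f$ is *strictly differentiable* at $\bar p$ if there is a bounded linear operator $\nabla f(\bar p)$ with

$$f(p')-f(p)-\nabla f(\bar p)(p'-p)=o(\|p'-p\|)\qquad\text{as } p,p'\to\bar p.$$

Such a map is Lipschitz, hence continuous, near $\bar p$.

## 3. Single-directional property and inner semicontinuity

The first lemma isolates the mechanism of [5, Proposition 3.2], which in the monotone case goes back to Kenderov [10]. We claim no novelty for it; see [3, 4] for single-directionality under semicontinuity assumptions. A standard kernel argument takes the place of the separation result [9, Lemma 3.3] quoted in [5].

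**Lemma 3.1.** *Let $T:Y\to2^{Y^*}$ be quasimonotone, and inner semicontinuous at a point $(y,y^*)\in\operatorname{Gr}T$ with $y^*\ne0$. Then $T(y)\subset\mathbb R_+\{y^*\}$. If $T$ is pseudomonotone, then $T(y)\subset\mathbb R_{++}\{y^*\}$.*

*Proof.* Let $z^*\in T(y)$. If $\langle y^*,u\rangle>0$, then for small $t>0$ inner semicontinuity provides $v^*\in T(y-tu)$ with $\langle v^*,u\rangle>0$. Quasimonotonicity therefore gives

$$\langle y^*,u\rangle>0\ \Longrightarrow\ \langle z^*,u\rangle\ge0. \tag{3.1}$$

Fix $e\in Y$ with $\langle y^*,e\rangle=1$. For $h\in\ker y^*$, (3.1) yields $\langle z^*,e+sh\rangle\ge0$ for every real $s$, so $\langle z^*,h\rangle=0$. Hence $z^*=\langle z^*,e\rangle\,y^*$, and $\langle z^*,e\rangle\ge0$ by (3.1). If $T$ is pseudomonotone, the conclusion of (3.1) is strict, so $\langle z^*,e\rangle>0$. □

Propositions 3.2 and 3.4 of [5] now follow together. They will not be used in Section 4.

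**Corollary 3.2** ([5]). *Let $T:Y\to 2^{Y^*}$ be quasimonotone with the Aubin property around $(\bar y,\bar y^*)\in\operatorname{Gr}T$. Assume that $\bar y^*\ne0$ or that $T$ has convex values. Then $T$ is locally single-directional at $\bar y$.*

*If $T$ is also pseudomonotone, then at each $y$ near $\bar y$ either $T$ is strictly single-directional or $T(y)=\{0\}$. The second alternative does not occur when $\bar y^*\neq0$.*

*Proof.* Take $V$ and $W$ open in (2.1), with $0\notin W$ if $\bar y^*\ne0$. By (2.1), $T$ is inner semicontinuous at every point of its graph in $V\times W$. In particular, $T(y)\cap W\neq\emptyset$ for $y\in V$ close to $\bar y$. If this intersection has a nonzero element, Lemma 3.1 applies. Otherwise it equals $\{0\}$, so $\bar y^*=0$ and $T(y)$ is a convex set with $0$ as an isolated point. Thus $T(y)=\{0\}$. □

## 4. Variational systems with a metrically regular solution map

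Let $f:X\times Y\to Y^*$ and $T:Y\to2^{Y^*}$ be given, and let $R$ be defined by (1.1).

**Theorem 4.1** ([5, Theorem 5.1]). *Let $f$ be strictly differentiable at $(\bar x,\bar y)\in\operatorname{Gr}R$, with $\nabla_xf(\bar x,\bar y)$ surjective. Assume that*

*i) $T$ is quasimonotone;*

*ii) $f(\bar x,\bar y)\ne0$, or $T(y)$ is convex for all $y$ near $\bar y$;*

*iii) $R$ is metrically regular around $(\bar x,\bar y)$.*

*Then $T$ is locally single-directional at $\bar y$.*

When $f(\bar x,\bar y)=0$, and only then, we shall use the following form of the theorem of Graves [8]. The proof is his iteration.

**Lemma 4.2.** *Let $f$ be strictly differentiable at $(\bar x,\bar y)$, with $A=\nabla_xf(\bar x,\bar y)$ surjective. For all sufficiently small open neighbourhoods $U$ of $\bar x$ and $V$ of $\bar y$, the set $f(U,y)$ is open for every $y\in V$.*

*Proof.* By Banach's open mapping theorem there is $c>0$ such that every $w\in Y^*$ has a preimage under $A$ of norm at most $c\|w\|$. Once $U$ and $V$ are small enough, each map $g=f(\cdot,y)$ with $y\in V$ satisfies

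$$\|g(x')-g(x)-A(x'-x)\|\le\frac{\|x'-x\|}{2c},\qquad\forall\, x,x'\in U. \tag{4.1}$$

Given $x_0\in U$, choose $r>0$ such that $U$ contains the closed ball $\overline B(x_0,2cr)$. Let $\|w-g(x_0)\|\le r$. We show that $w\in g(U)$. Put $x_{n+1}=x_n+h_n$, where

$$Ah_n=w-g(x_n),\qquad\|h_n\|\le c\|w-g(x_n)\|.$$

Then $\|w-g(x_n)\|\le2^{-n}r$ for all $n$. Indeed, if this holds up to index $n$, then $\|h_k\|\le2^{-k}cr$ for $k\le n$. So $x_n$ and $x_{n+1}$ lie in the ball, and (4.1) gives $\|w-g(x_{n+1})\|\le\|h_n\|/(2c)\le2^{-n-1}r$. It follows that $(x_n)$ converges to a point $x$ of the ball, and $g(x)=w$ by continuity. □

*Proof of Theorem 4.1.* Choose open neighbourhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that (2.2) holds and $f$ is continuous on $U\times V$. By ii) and Lemma 4.2, we may also assume one of the following:

(A) $f$ has no zero in $U\times V$;

(B) for every $y\in V$, $T(y)$ is convex and $f(U,y)$ is open.

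Since $d(\bar x,R^{-1}(y))\le\mu\|y-\bar y\|$ on $V$, we can shrink $V$ so that $R^{-1}(y)$ meets $U$ for every $y\in V$. Fix $y\in V$ and consider the nonempty set

$$P=\{-f(x,y):\ x\in U\cap R^{-1}(y)\}=T(y)\cap\big(-f(U,y)\big).$$

Suppose first that $P$ contains some $y^*=-f(x,y)\neq0$, with $x\in U\cap R^{-1}(y)$. By (2.2),

$$d(x,R^{-1}(v))\le\mu\|v-y\|,\qquad\forall\, v\in V,$$

so there are points $x_v\in R^{-1}(v)$ with $x_v\to x$ as $v\to y$. The functionals $-f(x_v,v)$ belong to $T(v)$ and tend to $y^*$. Thus $T$ is inner semicontinuous at $(y,y^*)$, and $T(y)\subset\mathbb R_+\{y^*\}$ by Lemma 3.1.

Otherwise $P=\{0\}$, so (B) holds. The convex set $T(y)$ then meets the open set $-f(U,y)$ in the single point $0$, which forces $T(y)=\{0\}$.

In both cases $T$ is single-directional at $y$. □

**Remark 4.3.** a) When $f(\bar x,\bar y)\ne0$, the proof shows that strict differentiability and surjectivity can be replaced by continuity of $f$ near $(\bar x,\bar y)$. In this generality $T$ need not have the Aubin property, so the route of [5] is not available. For example, take $X=Y=\mathbb R$, $f\equiv-1$, $T(0)=\,]0,+\infty[$ and $T(y)=\{1\}$ for $y\neq0$. Then $T$ is quasimonotone and $R\equiv\mathbb R$ is metrically regular, but (2.1) fails around $(0,1)$.

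b) As in [5, Proposition 3.4], convexity serves only to prevent $0$ from being isolated in a larger set $T(y)$. If ii) is omitted from Theorem 4.1, the same proof shows that for each $y$ near $\bar y$, either $T$ is single-directional at $y$ or $0$ is an isolated point of $T(y)$.

c) The convex-valued case of the theorem itself implies a solvability statement of Lyusternik–Graves type, which explains the presence of Lemma 4.2. Let $g:X\to Y^*$ be strictly differentiable at $0$ with $g(0)=0$, let $z^*\neq0$, and set

$$f(x,y)=g(x),\qquad T(0)=\{tz^*:|t|\le1\},\qquad T(y)=\{0\}\quad(y\ne0).$$

This map $T$ is quasimonotone and convex-valued, and it is not single-directional at $0$. Suppose that $g(U)\cap T(0)=\{0\}$ for some neighbourhood $U$ of $0$. Then $R(x)$ is $Y$ or $\emptyset$ for each $x\in U$, so $R$ is metrically regular around $(0,0)$. If $\nabla g(0)$ is surjective, Theorem 4.1 excludes this, and so the equation $g(x)=tz^*$ has solutions with $t\ne0$ and $x$ arbitrarily close to $0$. The choice $g\equiv0$ shows that surjectivity cannot be dropped in the convex-valued case.
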